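\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{recall}{Theorem \ref{th:main}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\sing}{sing}

\title{Observability of the multi-shape CLD-to-PSD problem\\ with any number of spheroid shapes}
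\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a batch crystallization process in which $N$ clusters of spheroids contribute to a single Chord Length Distribution (CLD). For continuous, positive, size-independent growth rates and a common size range, we prove that the CLD on an arbitrarily short time interval determines the $N$ Particle Size Distributions (PSDs) if and only if the aspect ratios are pairwise distinct. The number $N$ is arbitrary, the rates need not be proportional, and the PSDs are merely integrable, with no boundary condition. Earlier results required two clusters, proportional rates, and $H^2$ data vanishing at the maximal radius. Distinct aspect ratios remain sufficient for rates $g_i(t)r^m$, and for rates $f(t)h_i(r)$ with $h_i$ positive and analytic, unless two clusters share a rate proportional to size during some time interval. For size-independent rates, we deduce the strong convergence of the Back and Forth Nudging algorithm with any number of distinct shapes. If moreover no crystal reaches the maximal radius, the CLD also determines which shapes are present and how fast they grow.
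\end{abstract}

\noindent{\bf Keywords:} Particle Size Distribution, Chord Length Distribution, spheroid particles, observability, Back and Forth Nudging.

\section{Introduction}

The optical probes used to monitor crystallizers record chords of the suspended crystals, not their sizes. The Particle Size Distribution (PSD) must therefore be inferred from a Chord Length Distribution (CLD), through a model that depends on the shape of the particles \cite{Agimelen}. When several polymorphs are present, each has its own shape and PSD, and the probe returns only the sum of their CLDs. One measurement does not in general separate the terms of this sum.

Brivadis and Sacchelli \cite{BS1} modeled crystals as spheroids and proposed to separate the terms by following the CLD over time. They reconstruct the PSDs with the Back and Forth Nudging (BFN) algorithm \cite{AB,RTW,Haine,BASG}, whose convergence rests on an observability condition, and they ask when this condition holds. Their main result \cite[Theorem 4.3]{BS1} establishes it for one cluster of spheres and one of prolate spheroids, with proportional size-independent growth rates and $H^2$ data vanishing at the maximal radius. In \cite[Theorem 3.2]{BS2}, they treat two clusters with aspect ratios $\eta_1,\eta_2$ and growth rates $c_if(t)r^{-m}$, $m\in\mathbb N$. They keep the regularity and boundary assumptions, and require that the minimal radii satisfy $r_1^{\min}\min(1,\eta_1)\neq r_2^{\min}\min(1,\eta_2)$. This excludes, for instance, two prolate shapes nucleating at the same radius. We know of no result for three or more clusters, or for growth rates that are not proportional.

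In section~\ref{sec:obs}, we answer the question of \cite{BS1} for the model considered there: observability holds exactly when the aspect ratios are pairwise distinct (Theorem~\ref{th:mccabe}). This follows from Theorem~\ref{th:main}, which also covers two families of size-dependent growth rates. Under the boundary condition of \cite{BS1,BS2}, that theorem allows repeated shapes and different size ranges. Its only exception is a pair of clusters that, during some time interval, have the same growth rate, and either the same shape or a rate proportional to size. We show that this exception is real on wide enough size ranges. We then give two applications: identification of unknown shapes and growth rates, and convergence of BFN.

The proofs in \cite{BS1,BS2} compare the asymptotics of two moment sequences. We study singularities instead. In section~\ref{sec:spheres}, each spheroid is replaced by an explicit distribution of spheres, which turns the output into a sum of convolutions. Such multiplicative representations are familiar in stereology \cite{JJV} and in optics \cite{Paramonov}. In appendix~\ref{app}, we show that a solution with zero output is analytic in the radius at a dense set of times. For this we adapt Abel's elimination method for functional equations (see \cite{Pirio}) to analytic pseudodifferential operators in one variable \cite{BK}. The idea of separating a sum of waves through their speeds and their analytic singularities appears in \cite{LZ}. Here we must also separate clusters whose apparent speeds coincide, and handle coefficients that are only continuous in time.

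\paragraph{Notations.} Intervals have nonempty interior, and analytic means real-analytic. Functions of the radius are extended by zero outside their size range. For a distribution $f$, $\sing f$ is its analytic singular support, that is, the set of points near which $f$ is not an analytic function. We write $A[[\tau]]$ for the formal power series in $\tau$ with coefficients in $A$.

\section{From spheroids to equivalent spheres}\label{sec:spheres}

\subsection{The CLD of a mixture}

A spheroid of radius $r$ and aspect ratio (or shape) $\eta>0$ has semi-axes $r,r,\eta r$. Let $(\phi,\theta)\in[0,2\pi]\times[0,\pi]$ have law $\frac{\sin\theta}{4\pi}\diff\phi\diff\theta$. In the model of \cite{BS1}, the probability that a chord measured on this spheroid is shorter than $\ell$ is
\[
k_\eta(\ell,r)=1-\E\sqrt{\Big(1-\frac{\ell^2}{4r^2}\alpha_\eta\Big)_+},
\qquad
\alpha_\eta=\frac{\cos^2\phi}{\cos^2\theta+\eta^2\sin^2\theta}+\sin^2\phi .
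\]
Consider $N\geq1$ clusters. Cluster $i$ has shape $\eta_i$, size range $W_i=(r_i^{\min},r_i^{\max})$ with $0<r_i^{\min}<r_i^{\max}<\infty$, and PSD $\psi_i\in L^1(W_i)$. The cumulative CLD is
\[
\K\psi(\ell)=\sum_{i=1}^N\int_{W_i}k_{\eta_i}(\ell,r)\psi_i(r)\diff r,\qquad 0<\ell<\ell_{\max}.
\]
As in \cite{BS1}, the number of chords recorded per particle of cluster $i$ is supposed constant in time and is absorbed in $\psi_i$. The bound $\ell_{\max}>0$ is arbitrary in all that follows.

Set $Y_\eta=\alpha_\eta^{-1/2}$ and
\[
\D_\eta f(\rho)=\E\big[Y_\eta^{-1}f(\rho/Y_\eta)\big].
\]
The operators $\D_\eta$ commute with dilations and with each other.

\begin{lemma}\label{lem:spheres}
We have $\K\psi=0$ if and only if $\sum_i\D_{\eta_i}\psi_i=0$.
\end{lemma}

\begin{proof}
The function $\Psi=\sum_i\D_{\eta_i}\psi_i$ is integrable, with compact support in $(0,\infty)$. Since $k_\eta(\ell,r)=\E\,k_1(\ell,rY_\eta)$, we have $\K\psi(\ell)=\int k_1(\ell,\rho)\Psi(\rho)\diff\rho$. We conclude as in \cite[Theorem 3.1]{BS1}. For small $\ell$, $k_1(\ell,\rho)=\sum_{n\geq1}c_n(\ell/2\rho)^{2n}$ with all $c_n>0$. Hence $\K\psi=0$ implies $\int\rho^{-2n}\Psi(\rho)\diff\rho=0$ for all $n\geq1$, and $\Psi=0$ by the Weierstrass theorem.
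\end{proof}

\subsection{The convolution kernels}

For $s>0$, let $\mathcal E(s)=\frac2\pi\int_0^{\pi/2}\sqrt{\cos^2\omega+s^2\sin^2\omega}\diff\omega$. This function is positive and analytic.

\begin{lemma}\label{lem:density}
For $\eta\neq1$, the variable $Y_\eta$ takes its values between $1$ and $\eta$, with density
\[
p_\eta(y)=\frac{\mathcal E(\eta/y)}{\sqrt{(\eta^2-1)(y^2-1)}}.
\]
\end{lemma}

\begin{proof}
Let $c=\eta^2-1$, $a=\sin^2\theta\cos^2\phi$ and $b=\sin^2\theta\sin^2\phi$. Then $Y_\eta^2=1+cw$ with $w=a/(1+cb)\in[0,1]$. The pair $(a,b)$ consists of two squared coordinates of a uniform point of the sphere, so it has density $\frac1{2\pi}(ab(1-a-b))^{-1/2}$ on the simplex. Put $y^2=1+cw$ and $b_*=(1-w)/y^2$, so that $1-a-b=y^2(b_*-b)$ and $1+cb_*=\eta^2/y^2$. The density of $w$ is
\[
\frac1{2\pi y\sqrt w}\int_0^{b_*}\frac{\sqrt{1+cb}}{\sqrt{b(b_*-b)}}\diff b=\frac{\mathcal E(\eta/y)}{2y\sqrt w},
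\]
by the substitution $b=b_*\sin^2\omega$. It remains to multiply by $|\diff w/\diff y|=2y/|c|$.
\end{proof}

We now pass to logarithmic variables. Set
\begin{equation}\label{eq:log}
\lambda_i=\max(1,\eta_i),\qquad d_i=|\log\eta_i|,\qquad r=e^{-x}/\lambda_i,\qquad u_i(x)=\psi_i(r),
\end{equation}
and let $J_i$ be the interval of those $x$ for which $r\in W_i$. Then
\[
\D_{\eta_i}\psi_i(e^{-x})=(P_i*u_i)(x),
\]
where $P_i=\delta_0$ if $\eta_i=1$, and $P_i(z)=p_{\eta_i}(\lambda_ie^{-z})\ind_{(0,d_i)}(z)$ otherwise. Explicitly, for $0<z<d_i$,
\begin{equation}\label{eq:P}
P_i(z)=\frac{\mathcal E(e^z)}{\sqrt{(\eta_i^2-1)(\eta_i^2e^{-2z}-1)}}\ \text{ if }\eta_i>1,
\qquad
P_i(z)=\frac{\mathcal E(\eta_ie^z)}{\sqrt{(1-\eta_i^2)(1-e^{-2z})}}\ \text{ if }\eta_i<1.
\end{equation}
The support of $P_i$ is $[0,d_i]$, and $\sing P_i\subset\{0,d_i\}$.

We say that a germ at $z=0$ has \emph{index} $\beta\in\{\frac12,1,\frac32,\dots\}$ if it equals $z^{\beta-1}A(z)\ind_{z>0}$, with $A$ analytic at $0$ and $A(0)\neq0$. We give $\delta_0$ the index $0$. Thus spheres, oblate spheroids and prolate spheroids have indices $0$, $\frac12$ and $1$.

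\begin{lemma}\label{lem:index}
If $\eta_1,\dots,\eta_n$ are pairwise distinct, there are an invertible matrix $(C_{ij})$ and germs $P_1^\sharp,\dots,P_n^\sharp$ with pairwise distinct indices such that $P_i=\sum_jC_{ij}P_j^\sharp$ near $0$.
\end{lemma}

\begin{proof}
We first show that the prolate germs are linearly independent. By \eqref{eq:P}, a relation between them gives $\sum_ic_i(\eta_i^2s-1)^{-1/2}=0$ for $s$ in some interval. If some $c_i\neq0$, let $\eta$ be the smallest shape with a nonzero coefficient. The relation extends analytically to $s>\eta^{-2}$, and exactly one term is unbounded as $s\to\eta^{-2}$. This is a contradiction.

A relation between oblate germs gives $\sum_ic_i\mathcal E(\eta_is)=0$ for all $s>0$. Differentiation under the integral shows that $0\leq\mathcal E'\leq1$ and $\mathcal E''>0$. So $F(z)=e^z\mathcal E''(e^z)$ is positive and integrable on $\R$, and $\sum_ic_i\eta_iF(z+\log\eta_i)=0$. Taking Fourier transforms, $\sum_ic_i\eta_ie^{\mathrm i\xi\log\eta_i}=0$ for $\xi$ near $0$. Hence all the $c_i$ vanish.

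Gaussian elimination on Taylor coefficients now gives a basis of the span of the prolate germs with distinct indices in $\{1,2,\dots\}$. Likewise, the span of the oblate germs has a basis with distinct indices in $\{\frac12,\frac32,\dots\}$. There is at most one sphere, and it has index $0$.
\end{proof}

\section{Observability of the multi-shape problem}\label{sec:obs}

\subsection{Population balance}

Cluster $i$ grows at the rate $G_i(t,r)=g_i(t)h_i(r)$. Throughout the paper, $g_i$ is continuous on $[0,\tmax]$ and does not vanish identically on any interval, and $h_i$ is positive and analytic on $(0,\infty)$. Negative values of $g_i$ describe dissolution. The PSDs satisfy
\begin{equation}\label{eq:pbe}
\frac{\partial\psi_i}{\partial t}+G_i\frac{\partial\psi_i}{\partial r}+\eps\frac{\partial G_i}{\partial r}\psi_i=0
\qquad\text{on }(0,\tmax)\times W_i,
\end{equation}
where $\eps\in\{0,1\}$ is fixed. The case $\eps=0$ is the equation of \cite{BS1,BS2}, and $\eps=1$ is the conservative form.

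A \emph{solution} is a family of functions $\psi_i\in C^0([0,\tmax];L^1(W_i))$ satisfying \eqref{eq:pbe} in the sense of distributions. Nothing is prescribed at $t=0$ or at $r_i^{\min}$: seeds and nucleation are unknown, and are recovered along with $\psi$.

Let $\gamma_i'=g_i$ and $H_i'=1/h_i$. On a compact interval where $g_i$ does not vanish, the change of variables $(t,r)\mapsto(\gamma_i(t),H_i(r))$ shows that
\begin{equation}\label{eq:char}
\psi_i(t,r)=h_i(r)^{-\eps}\varphi_i\big(H_i(r)-\gamma_i(t)\big),\qquad r\in W_i,
\end{equation}
for some $\varphi_i\in L^1(\R)$. The boundary condition of \cite{BS1,BS2} is
\begin{equation}\label{eq:bc}
\psi_i(t,r_i^{\max})=0,\qquad i=1,\dots,N.
\end{equation}
We understand it for almost every $t$, through \eqref{eq:char}, on every such interval. It implies that $\psi_i(t,\cdot)$ vanishes near $r_i^{\max}$ whenever $0<t<\tmax$ and $g_i(t)\neq0$. We assume \eqref{eq:bc} only where we say so.

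\subsection{Observability conditions}

A solution has \emph{zero output} if $\K\psi(t,\cdot)=0$ for all $t$. The system is \emph{observable} if $\psi=0$ is the only solution with zero output. We begin with the model of \cite{BS1}.

\begin{theorem}\label{th:mccabe}
Let $N\geq1$ and $\tmax>0$. Assume that the growth rates do not depend on size ($h_i=1$) and that all clusters have the same size range. Then the system is observable if and only if $\eta_1,\dots,\eta_N$ are pairwise distinct.
\end{theorem}

For size-dependent rates, we work under one of the following assumptions.
\begin{itemize}
\item[(G1)] There is $m\in\R$ such that $h_i(r)=r^m$ for all $i$. No relation between the $g_i$ is required.
\item[(G2)] The ratios of the $g_i$ are constant: $g_i=c_if$. No relation between the $h_i$ is required.
\end{itemize}
Two clusters $i\neq j$ are \emph{twins} on a time interval $I$ if $G_i=G_j$ on $I\times(0,\infty)$ and, in addition, either $\eta_i=\eta_j$ or $h_i(r)/r$ is constant. Our main result is the following. It is proved in appendix~\ref{app}.

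\begin{theorem}\label{th:main}
Let $N\geq1$ and $\tmax>0$. Assume (G1) or (G2), and that no two clusters are twins on any interval. Then a solution $\psi$ with zero output vanishes identically in each of the following cases:
\begin{itemize}
\item[(a)] $\psi$ satisfies the boundary condition \eqref{eq:bc};
\item[(b)] the size ranges are all equal and the shapes are pairwise distinct.
\end{itemize}
\end{theorem}

Case (a) contains \cite[Theorem 4.3]{BS1}. It also contains \cite[Theorem 3.2]{BS2} whenever the two clusters differ in shape or in growth rate. The next statement shows that the conditions on twins and on shapes cannot be removed.

\begin{proposition}\label{prop:sharp}
Assume that all size ranges equal $(\rmin,\rmax)$, and let $i\neq j$.
\begin{itemize}
\item[(i)] Suppose that $i$ and $j$ are twins on $I$. If $\eta_i\neq\eta_j$, suppose also that
\[
\frac{\rmax}{\rmin}>\frac{\max(1,\eta_i,\eta_j)}{\min(1,\eta_i,\eta_j)}.
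\]
Then, on some subinterval of $I$, there is a nonzero solution with zero output that vanishes near $\rmin$ and $\rmax$.
\item[(ii)] If $\eta_i=\eta_j$ and $h_i^\eps=h_j^\eps$, the system is not observable.
\end{itemize}
\end{proposition}

\begin{proof}
Set all other clusters to zero. For (ii), take $\psi_i=-\psi_j=h_i^{-\eps}$. For (i) with $\eta_i=\eta_j$, transport a bump function for a short time and take $\psi_j=-\psi_i$.

In the remaining case, $G_i=G_j=c(t)r$ on $I$. Choose $t_0\in I$, and $r_*$ such that $\rmin<r_*\min(1,\eta_i,\eta_j)$ and $r_*\max(1,\eta_i,\eta_j)<\rmax$. Let $\Phi_0\geq0$ be a narrow bump at $r_*$, and set
\[
\Phi(t,r)=e^{-\eps\Gamma(t)}\Phi_0(re^{-\Gamma(t)}),\qquad\Gamma(t)=\int_{t_0}^tc(s)\diff s.
\]
Take $\psi_i=\D_{\eta_j}\Phi$ and $\psi_j=-\D_{\eta_i}\Phi$. These functions solve \eqref{eq:pbe}, because $\Phi$ does and $\D_\eta$ commutes with dilations. For $t$ near $t_0$, they are nonzero and compactly supported in $(\rmin,\rmax)$. Finally $\D_{\eta_i}\psi_i+\D_{\eta_j}\psi_j=0$, and Lemma~\ref{lem:spheres} applies.
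\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mccabe}]
Assumption (G1) holds with $m=0$, and clusters with distinct shapes are not twins. Apply Theorem~\ref{th:main}(b) and Proposition~\ref{prop:sharp}(ii).
\end{proof}

\begin{remark}\label{rem:G}
Theorem~\ref{th:main} is false for arbitrary rates $g_i(t)h_i(r)$. Take $\eps=0$, $\tmax=1$, the common range $(\frac12,7)$, and $F(s)=\E[Y_2^{-1}\ind_{Y_2>s}]$. Consider three clusters with shapes $2,1,1$, rates $1$, $\frac r{1+t}$, $\frac r{2+t}$, and PSDs
\[
\psi_1=\ind_{1+t<r<2+t},\qquad\psi_2=F\Big(\frac r{1+t}\Big),\qquad\psi_3=-F\Big(\frac r{2+t}\Big).
\]
This is a solution satisfying \eqref{eq:bc}, and there are no twins. Yet $\D_2\psi_1+\psi_2+\psi_3=0$, so the output is zero.
\end{remark}

\subsection{Unknown shapes and growth rates}

Theorem~\ref{th:main}(a) allows repeated shapes and unrelated growth rates. It can therefore compare two different models of the same experiment. When the shapes of a model are distinct, we index its clusters by their shape, and set $\psi_\eta=0$ if $\eta$ does not occur.

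\begin{corollary}\label{cor:blind}
Fix a size range, $\eps$, and $m\neq1$. Consider two models on this range, each with a finite number of clusters of pairwise distinct shapes, and with growth rates $g_\eta(t)r^m$ and $\tilde g_\eta(t)r^m$ respectively. Let $\psi$ and $\tilde\psi$ be solutions of these models that satisfy \eqref{eq:bc} and have the same CLD on $[0,\tmax]$. Then $\psi_\eta=\tilde\psi_\eta$ for every $\eta>0$, and $g_\eta(t)=\tilde g_\eta(t)$ whenever $\psi_\eta(t,\cdot)\neq0$.
\end{corollary}

\begin{proof}
Every interval contains a compact interval $I$ on which, for each shape common to both models, $g_\eta-\tilde g_\eta$ vanishes either everywhere or nowhere. On $I$, form one system from all the clusters $\psi_\eta$ and $-\tilde\psi_\eta$, merging them into $\psi_\eta-\tilde\psi_\eta$ when $g_\eta=\tilde g_\eta$. This system satisfies (G1) and has no twins, and its output is zero. By Theorem~\ref{th:main}(a), all its clusters vanish. Both conclusions thus hold on $I$, hence on a dense set of times. They extend by continuity, since the set where $\psi_\eta(t,\cdot)\neq0$ is open.
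\end{proof}

\subsection{Back and Forth Nudging algorithm}

We return to the setting of Theorem~\ref{th:mccabe}, with $g_i>0$, $\gamma_i(0)=0$ and the common range $W=(\rmin,\rmax)$. As in \cite{BS1}, let $r_0=\rmin-\max_i\gamma_i(\tmax)$, and let $X=L^2(r_0,\rmax)^N$ with periodic boundary conditions. The interval $(r_0,\rmin)$ stores the crystals that have yet to nucleate. The state is $\psi(t)=\mathbb T(t)\psi_0$, where the unitary operator $\mathbb T(t)$ translates the $i$-th component by $\gamma_i(t)$. The output is $Q(t)=\K\psi(t)\in L^2(0,\ell_{\max})$, where $\K$ acts on the restriction to $W$. For a gain $\mu>0$, the observers are the mild solutions of
\begin{equation}\label{eq:bfn}
\frac{\partial\hat\psi^n}{\partial t}+\operatorname{diag}(g_i(t))\frac{\partial\hat\psi^n}{\partial r}=(-1)^{n+1}\mu\,\K^*\big(\K\hat\psi^n-Q\big),
\end{equation}
with $\hat\psi^{2n+1}(\tmax)=\hat\psi^{2n}(\tmax)$ and $\hat\psi^{2n+2}(0)=\hat\psi^{2n+1}(0)$.

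The error of \eqref{eq:bfn} need not belong to $H^2$ or satisfy \eqref{eq:bc}, even when the true state does. It is therefore useful that Theorem~\ref{th:mccabe} requires neither.

\begin{corollary}\label{cor:bfn}
In this setting, assume that the shapes are pairwise distinct. Then, for all $\mu>0$ and all $\psi_0,\hat\psi^0(0)\in X$,
\[
\sup_{0\leq t\leq\tmax}\|\hat\psi^n(t)-\psi(t)\|_{L^2(W)^N}\longrightarrow0\qquad\text{as }n\to\infty.
\]
\end{corollary}

\begin{proof}
We follow the argument of \cite{Haine} and \cite[Theorem 3.9]{BASG}. The function $z^n=\mathbb T^*(\hat\psi^n-\psi)$ solves $\dot z^n=(-1)^{n+1}\mu B(t)z^n$, where $B=\mathbb T^*\K^*\K\mathbb T$ is self-adjoint and nonnegative. Along the forward equation,
\begin{equation}\label{eq:energy}
\frac{\diff}{\diff t}\|z\|^2=-2\mu\|\K\mathbb Tz\|^2.
\end{equation}
So its propagator $S$ from $0$ to $\tmax$ is a contraction. The inner product of a forward solution with a backward solution is constant, so the backward propagator is $S^*$. By the spectral theorem, $z^{2n}(0)=(S^*S)^nz^0(0)$ converges to some $z^\infty$ with $S^*Sz^\infty=z^\infty$.

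Then $\|Sz^\infty\|=\|z^\infty\|$. By \eqref{eq:energy}, the forward solution starting from $z^\infty$ is constant, and $\K\mathbb T(t)z^\infty=0$ for all $t$. By Theorem~\ref{th:mccabe}, $\mathbb T(t)z^\infty$ vanishes on $W$. Finally, the constant $z^\infty$ solves both equations, and each is a contraction in its direction of integration. Hence $z^n(t)\to z^\infty$ uniformly in $t$.
\end{proof}

\section{Conclusion}

For size-independent growth on a common size range, distinct aspect ratios are necessary and sufficient for observability, whatever the number of clusters. Under (G1) or (G2), and under the usual boundary condition, twins are the only obstruction. These are uniqueness results for exact data: they give no stability estimate and no convergence rate for BFN. We have not treated clusters with different size ranges when the boundary condition is dropped.

\appendix
\section{Observability analysis}\label{app}

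This appendix is devoted to the following statement.

\begin{recall}
Assume (G1) or (G2), and that no two clusters are twins on any interval. A solution with zero output vanishes if (a) it satisfies \eqref{eq:bc}, or if (b) the size ranges are all equal and the shapes are pairwise distinct.
\end{recall}

We use two classical facts about nonzero compactly supported distributions $P,f$ on $\R$. First,
\begin{equation}\label{eq:sing}
\sing(P*f)\subset\sing P+\sing f
\end{equation}
(see \cite[Chapter VIII]{Hormander}). Second, the convex hull of the support of $P*f$ is the sum of the convex hulls of the supports of $P$ and $f$ (Titchmarsh's theorem, \cite[Theorem 4.3.3]{Hormander}).

\subsection{Operators acting on singularities}

We recall, with proofs, the part of the analytic pseudodifferential calculus that we need. Fix $x_0\in\R$. Let $\Oo$ be the ring of analytic germs at $x_0$, and let $\M$ be the space of germs of distributions at $x_0$, modulo $\Oo$. The class $[f]\in\M$ is zero exactly when $f$ is analytic near $x_0$. Every class has a representative on an arbitrarily small interval around $x_0$ that vanishes near the left end of this interval.

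Let $K$ be analytic near $(x_0,x_0)$, and let $\beta>0$. On such representatives, consider
\[
f\longmapsto\int_{-\infty}^x(x-\xi)^{\beta-1}K(x,\xi)f(\xi)\diff\xi,
\]
defined by duality for distributions. This operator preserves analyticity at $x_0$. Indeed, split the integral at a point $x_1<x_0$ such that $f$ is analytic near $[x_1,x_0]$. In the first part the kernel is analytic. The second part is seen to be analytic by setting $\xi=x_1+s(x-x_1)$. The operator therefore acts on $\M$. For $\beta=1$, we denote it by $\V_K$.

With $\partial=\partial_x$, we have
\begin{equation}\label{eq:rules}
\partial\V_K=K(x,x)+\V_{\partial_xK},\qquad
\V_K\partial=K(x,x)-\V_{\partial_\xi K},
\end{equation}
and $\V_K\V_{\tilde K}$ has the analytic kernel $\int_\xi^xK(x,s)\tilde K(s,\xi)\diff s$. In particular, $\partial$ is invertible on $\M$, with inverse $\V_1$. For $m\in\mathbb Z$, let $\Rr^m$ be the set of operators $(b+\V_K)\partial^m$ with $b\in\Oo$. We call $b$ the \emph{leading coefficient}. By \eqref{eq:rules}, $\Rr^{-1}$ is the set of all $\V_K$, and $\V_K\in\Rr^{-1}$ has leading coefficient $K(x,x)$. Hence $\Rr^{m-1}\subset\Rr^m$.

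\begin{lemma}\label{lem:calculus}
Let $T\in\Rr^m$ and $\tilde T\in\Rr^n$ have leading coefficients $b$ and $\tilde b$.
\begin{itemize}
\item[(i)] $T\tilde T\in\Rr^{m+n}$, with leading coefficient $b\tilde b$.
\item[(ii)] $[T,\tilde T]\in\Rr^{m+n-1}$, with leading coefficient $mb\tilde b'-n\tilde bb'$.
\item[(iii)] If $b(x_0)\neq0$, then $T$ has an inverse in $\Rr^{-m}$, with leading coefficient $1/b$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\Rr^0$ is a ring. The commutator of two of its elements is some $\V_K$ with $K$ vanishing on the diagonal, so it lies in $\Rr^{-2}$. By \eqref{eq:rules}, $[\partial,b+\V_K]=b'+\V_{\partial_xK+\partial_\xi K}$. Induction on $|m|$ then gives
\[
\partial^m(b+\V_K)\partial^{-m}\equiv b+\V_K+mb'\partial^{-1}\pmod{\Rr^{-2}},
\]
and (i) and (ii) follow. For (iii), it suffices to invert $1+\V_K$. On a small complex bidisc, the kernel of $\V_K^k$ is bounded by $C^k|x-\xi|^{k-1}/(k-1)!$. So the Neumann series converges to an element of $1+\Rr^{-1}$.
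\end{proof}

The next lemma explains how clusters with the same apparent speed can be told apart. Conjugating a transport operator by a convolution adds a term proportional to the index of the kernel.

\begin{lemma}\label{lem:conj}
Let $P$ be a germ of index $\beta$, and let $\mathbf P$ be the convolution by $P$, acting on $\M$. Then $\mathbf P$ is invertible. For $L=v\partial+c$ with $v,c\in\Oo$,
\[
\mathbf PL\mathbf P^{-1}\equiv L-\beta v'\pmod{\Rr^{-1}}.
\]
\end{lemma}

\begin{proof}
If $T\in\Rr^{-n}$ has a nonzero constant leading coefficient and $A\in\Rr^1$ has leading coefficient $v$, Lemma~\ref{lem:calculus} gives
\begin{equation}\label{eq:conjT}
TAT^{-1}=A+[T,A]T^{-1}\equiv A-nv'\pmod{\Rr^{-1}}.
\end{equation}
If $\beta=n\geq1$ is an integer, $n$ applications of \eqref{eq:rules} show that $\mathbf P$ is such an operator $T$. The case $\beta=0$ is trivial.

Let $\Lambda$ be the convolution by $(\pi z)^{-1/2}\ind_{z>0}$. It commutes with $\partial$, and $\Lambda^2=\partial^{-1}$. For $b\in\Oo$, we have $\Lambda b\Lambda=\V_B$ with
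\[
B(x,\xi)=\frac1\pi\int_0^1\frac{b(\xi+s(x-\xi))}{\sqrt{s(1-s)}}\diff s,\qquad B(x,x)=b(x),\qquad\partial_\xi B(x,x)=\tfrac12b'(x).
\]
Thus $\Lambda b\Lambda^{-1}=\V_B\partial\equiv b-\frac12b'\partial^{-1}$ modulo $\Rr^{-2}$. It follows that $\Lambda L\Lambda^{-1}\equiv L-\frac12v'$ modulo $\Rr^{-1}$.

Now let $\beta=n+\frac12$ and $P=z^{\beta-1}A(z)\ind_{z>0}$. Then $\mathbf P\Lambda$ is the convolution by
\[
\ind_{z>0}\,\frac{z^n}{\sqrt\pi}\int_0^1s^{n-1/2}(1-s)^{-1/2}A(zs)\diff s,
\]
a germ of index $n+1$. Hence $\mathbf P=T\Lambda$, where $T=\mathbf P\Lambda\partial\in\Rr^{-n}$ has a nonzero constant leading coefficient. We conclude by applying \eqref{eq:conjT} to $\Lambda L\Lambda^{-1}$.
\end{proof}

\subsection{Elimination of the clusters}

Call $b\in\Oo[[\tau]]$ a \emph{unit} if $b(0,x_0)\neq0$. Lemma~\ref{lem:calculus} holds for formal series in $\tau$. In particular, an element of $\Rr^m[[\tau]]$ whose leading coefficient is a unit has an inverse in $\Rr^{-m}[[\tau]]$.

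\begin{proposition}\label{prop:abel}
Let $w_1,\dots,w_n\in\M[[\tau]]$ satisfy $\partial_\tau w_j=A_jw_j$, with $A_j\in\Rr^1[[\tau]]$. Suppose that the indices are partitioned into classes, with the following properties.
\begin{itemize}
\item[(i)] All the $A_j$ in a class $\nu$ have the same leading coefficient $a_\nu$, and $a_\nu-a_{\nu'}$ is a unit for $\nu\neq\nu'$.
\item[(ii)] For each class $\nu$ with at least two elements, there are a unit $e_\nu$ and pairwise distinct numbers $\beta_j$ such that $A_j-A_k\equiv(\beta_j-\beta_k)e_\nu$ modulo $\Rr^{-1}[[\tau]]$, for all $j,k\in\nu$.
\end{itemize}
If $\sum_jw_j=O(\tau^n)$, then $w_j(0)=0$ for all $j$.
\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear. For $j<n$, let $B_j=A_j-A_n$. Set $m_j=0$ if $j$ is in the class of $n$, and $m_j=1$ otherwise. Then $B_j\in\Rr^{m_j}[[\tau]]$, and its leading coefficient $b_j$ is a unit. So $B_j$ is invertible. The series $\hat w_j=B_jw_j$ satisfy
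\[
\sum_{j<n}\hat w_j=(\partial_\tau-A_n)\sum_{j\leq n}w_j=O(\tau^{n-1}).
\]
They also satisfy $\partial_\tau\hat w_j=\hat A_j\hat w_j$, where, for $j\in\nu$,
\[
\hat A_j=A_j+\big(\partial_\tau B_j+[B_j,A_j]\big)B_j^{-1}
\equiv A_j+m_j\partial_xa_\nu+\frac{\partial_\tau b_j-a_\nu\partial_xb_j}{b_j}\pmod{\Rr^{-1}[[\tau]]}.
\]
Let $j,k<n$ be in the same class. Then $m_j=m_k$. Moreover $b_j/b_k$ is constant: it equals $(\beta_j-\beta_n)/(\beta_k-\beta_n)$ if this class contains $n$, and $1$ otherwise. The terms added to $A_j$ and to $A_k$ in the last display are therefore equal. So the operators $\hat A_j$ satisfy (i) and (ii).

By induction, $B_j(0)w_j(0)=0$, and thus $w_j(0)=0$, for $j<n$. Then $w_n(0)=0$ as well.
\end{proof}

\subsection{Polynomial approximation of the growth}

Proposition~\ref{prop:abel} requires derivatives in time, whereas the $g_i$ are only continuous. The next lemma lets us replace the curve $(\gamma_i(t))_i$ by a polynomial one. It rests on the standard device of placing a set in a submanifold of minimal dimension.

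\begin{lemma}\label{lem:curve}
Let $n\geq1$ and $p\geq0$, let $\Omega\subset\R^p$ be open, and let $\gamma:I\to\Omega$ be a $C^1$ curve on an open interval. Let $\mathcal F\subset C^{(p+1)n}(\Omega)$ be a family of functions vanishing on $\gamma(I)$. Then there is an open interval $I'\subset I$ such that, for each $t_0\in I'$, some polynomial curve $\tilde\gamma$ satisfies
\[
\tilde\gamma(0)=\gamma(t_0),\qquad\tilde\gamma'(0)=\gamma'(t_0),\qquad F(\tilde\gamma(\tau))=o(\tau^n)\quad\text{for all }F\in\mathcal F.
\]
\end{lemma}

\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. If all derivatives of order at most $n$ of all $F\in\mathcal F$ vanish on $\gamma(I)$, take the tangent line.

Otherwise, consider the lowest order at which this fails. We obtain a derivative $\Phi$ of some $F$, of order less than $n$, that vanishes on $\gamma(I)$ and has $\nabla\Phi(\gamma(t_1))\neq0$ for some $t_1$. Near $\gamma(t_1)$, the zero set of $\Phi$ is a graph over $p-1$ coordinates, parametrized by a map $\Gamma$ of class $C^{pn}$. Near $t_1$ we have $\gamma=\Gamma\circ\gamma^\flat$, where $\gamma^\flat$ is the projection of $\gamma$ on these coordinates. Apply the induction hypothesis to $\gamma^\flat$ and the functions $F\circ\Gamma$, obtaining curves $\tilde\gamma^\flat$. The Taylor polynomial of degree $n$ of $\Gamma\circ\tilde\gamma^\flat$ has the required properties, since each $F$ is locally Lipschitz.
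\end{proof}

\subsection{Analyticity of solutions with zero output}

\begin{proposition}\label{prop:analytic}
Assume (G1) or (G2), and that no two clusters are twins on any interval. Let $\psi$ be a solution with zero output. Then every time interval contains a time $t_0\in(0,\tmax)$ such that, for all $i$, $g_i(t_0)\neq0$ and $\psi_i(t_0,\cdot)$ is analytic on $W_i$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Forming the classes.}
We use the variables \eqref{eq:log}, and set $v_i(x)=h_i(r)/r$. This function is positive and analytic on $\R$. By Lemma~\ref{lem:spheres} and \eqref{eq:pbe},
\begin{equation}\label{eq:system}
\sum_iP_i*u_i(t)=0\ \text{ on }\R,\qquad
\partial_tu_i=g_i(t)L_iu_i\ \text{ on }J_i,\qquad L_i=v_i\partial+\eps(v_i'-v_i).
\end{equation}
For each pair $i,j$, the set of times at which $g_i(t)v_i=g_j(t)v_j$ as functions on $\R$ is closed. Shrinking the given interval finitely many times, we find an open interval $I$ with two properties. No $g_i$ vanishes on $\bar I$, and each of these identities holds either for all $t\in I$ or for none.

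The identities that hold partition the clusters into classes $\nu=1,\dots,p$. After moving positive constant factors between $g_i$ and $h_i$, we may assume that $g_i,\gamma_i,v_i,L_i$ depend only on the class of $i$, for $t\in I$. We denote them by $g_\nu,\gamma_\nu,v_\nu,L_\nu$.

Let $i\neq j$ belong to one class $\nu$. If $\eta_i=\eta_j$, or if $v_\nu$ is constant, then $G_i=G_j$ on $I$ and the two clusters are twins. Hence \emph{a class with at least two elements has pairwise distinct shapes and a nonconstant $v_\nu$}.

Let $Z$ be the union of the following sets:
\begin{itemize}
\item the finite set $Z_0$ of the points $y$ and $y+d_i$, where $y$ is an endpoint of $J_i$ and $1\leq i\leq N$;
\item the zeros of $v_\nu'$, for each $\nu$ such that $v_\nu$ is not constant;
\item the points $x$ such that $g_\nu(t)v_\nu(x)=g_{\nu'}(t)v_{\nu'}(x)$ for some $t\in I$ and some $\nu\neq\nu'$.
\end{itemize}
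Under (G1), the $v_\nu$ are proportional, so the third set is empty. Under (G2), it consists of the zeros of finitely many nonzero analytic functions. In both cases, $Z$ has finitely many points in each bounded interval.

\medskip\noindent\textbf{Step 2: Differentiating the output.}
For $s\in\R$, let $U_i(s)$ be the function of $x$ equal to $h_i(r)^{-\eps}\varphi_i(H_i(r)-s)$ on $J_i$, and to zero elsewhere. By \eqref{eq:char}, $u_i(t)=U_i(\gamma_i(t))$ for $t\in I$. Moreover $\partial_sU_i=L_iU_i$ on $J_i$.

Let $M=(p+1)N$. Let $\mathcal T$ be the space of test functions $\chi\in C_c^\infty(\R)$ annihilated by the finitely many distributions
\begin{equation}\label{eq:boundary}
P_i*\delta_y^{(k)},\qquad1\leq i\leq N,\quad0\leq k\leq M,\quad y\text{ an endpoint of }J_i.
\end{equation}
For $\chi\in\mathcal T$, define the smooth function $\chi_i$ by $\langle P_i*f,\chi\rangle=\langle f,\chi_i\rangle$. Its derivatives of orders $0,\dots,M$ vanish at both ends of $J_i$, so $\ind_{J_i}\chi_i$ is of class $C^M$. In the variable $H_i(r)$, the map $s\mapsto\langle U_i(s),\chi_i\rangle$ is the convolution of an integrable function with a compactly supported $C^M$ function. It is therefore of class $C^M$. For $k\leq M$, its $k$-th derivative is
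\[
\langle U_i(s),({}^tL_i)^k\chi_i\rangle=\langle P_i*L_i^kU_i(s),\chi\rangle,
\]
where ${}^tL_i$ is the transpose of $L_i$, and $L_i^k$ acts on distributions on the whole line.

By \eqref{eq:system}, the functions
\[
F_\chi(s_1,\dots,s_p)=\sum_\nu\sum_{i\in\nu}\langle U_i(s_\nu),\chi_i\rangle,\qquad\chi\in\mathcal T,
\]
vanish on the $C^1$ curve $\gamma=(\gamma_1,\dots,\gamma_p)$. Lemma~\ref{lem:curve}, with $n=N$, provides an interval $I'\subset I$. Fix $t_0\in I'$ and the associated curve $\tilde\gamma$. Put $\tilde g_\nu=\tilde\gamma_\nu'$, so that $\tilde g_\nu(0)=g_\nu(t_0)$. For $i\in\nu$, define a formal series of compactly supported distributions by
\[
\tilde u_i(\tau)=\exp\big((\tilde\gamma_\nu(\tau)-\tilde\gamma_\nu(0))L_\nu\big)\,u_i(t_0).
\]
It satisfies $\partial_\tau\tilde u_i=\tilde g_\nu L_\nu\tilde u_i$ and $\tilde u_i(0)=u_i(t_0)$.

Up to order $N$, the Taylor series of $F_\chi\circ\tilde\gamma$ is $\langle\sum_iP_i*\tilde u_i,\chi\rangle$. Hence the coefficients of $\tau^0,\dots,\tau^N$ in $\sum_iP_i*\tilde u_i$ annihilate $\mathcal T$. They are thus linear combinations of the distributions \eqref{eq:boundary}. In particular, \emph{these coefficients are analytic outside $Z_0$}.

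\medskip\noindent\textbf{Step 3: Locating the first singularity.}
Let $\Sigma_i=J_i\cap\sing u_i(t_0)$ and $\Sigma=\bigcup_i\Sigma_i$. Suppose that $\Sigma\neq\emptyset$, and set $x_*=\inf\Sigma$. Choose $d>0$ smaller than every nonzero $d_i$. We claim that
\begin{equation}\label{eq:claim}
\Sigma\cap[x_*,x_*+d)\subset Z.
\end{equation}

Let $x_0\in[x_*,x_*+d)\setminus Z$, and consider the space $\M$ at $x_0$. If $d_i>0$, the point $x_0-d_i$ is smaller than $x_*$ and is not an endpoint of $J_i$. So $u_i(t_0)$ is analytic near $x_0-d_i$, and so is every coefficient $f$ of $\tilde u_i$. Let $\zeta$ be a cutoff function with small support, equal to $1$ near $x_0$. By \eqref{eq:sing}, $P_i*((1-\zeta)f)$ is analytic near $x_0$. Therefore $[P_i*f]=\mathbf P_i[f]$, where $\mathbf P_i$ is the convolution by the germ of $P_i$ at $0$. This identity is trivial when $d_i=0$. Step 2 now gives
\[
\sum_i\mathbf P_i[\tilde u_i]=O(\tau^N)\qquad\text{in }\M[[\tau]].
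\]

In each class $\nu$, apply Lemma~\ref{lem:index}, and let $\beta_j$ be the index of $P_j^\sharp$. For $j\in\nu$, set
\[
w_j=\mathbf P_j^\sharp\sum_{i\in\nu}C_{ij}[\tilde u_i],\qquad
A_j=\tilde g_\nu\,\mathbf P_j^\sharp L_\nu(\mathbf P_j^\sharp)^{-1}.
\]
Then $\sum_jw_j=O(\tau^N)$ and $\partial_\tau w_j=A_jw_j$. By Lemma~\ref{lem:conj},
\[
A_j\equiv\tilde g_\nu\,(L_\nu-\beta_jv_\nu')\pmod{\Rr^{-1}[[\tau]]}.
\]
Since $x_0\notin Z$, the hypotheses of Proposition~\ref{prop:abel} hold with $a_\nu=\tilde g_\nu v_\nu$ and $e_\nu=-\tilde g_\nu v_\nu'$. So $w_j(0)=0$ for all $j$. The operators $\mathbf P_j^\sharp$ and the matrices $(C_{ij})$ are invertible, hence $[u_i(t_0)]=0$ for all $i$. This means that $x_0\notin\Sigma$, which proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 4: Choosing the time.}
By \eqref{eq:claim}, the set $\Sigma\cap[x_*,x_*+d)$ is finite. Thus $x_*$ belongs to $Z$ and is an isolated point of some $\Sigma_i$. By \eqref{eq:char},
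\[
H_i(e^{-x_*}/\lambda_i)-\gamma_i(t_0)
\]
is then an isolated point of $\sing\varphi_i$. The set $Z$ and the set of isolated points of $\sing\varphi_i$ are countable and do not depend on $t_0$. Moreover $\gamma_i$ is injective on $I$. So $\Sigma\neq\emptyset$ is possible for only countably many $t_0\in I'$, and any other $t_0\in I'$ satisfies the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $t_0$ be a time given by Proposition~\ref{prop:analytic}. Such times are dense and $\psi$ is continuous in time, so it suffices to prove that $\psi(t_0,\cdot)=0$.

In case (a), each $\psi_i(t_0,\cdot)$ is analytic on $W_i$ and vanishes near $r_i^{\max}$. It is therefore zero.

In case (b), let $(\rmin,\rmax)$ be the common range, and suppose that some $\psi_i(t_0,\cdot)$ is nonzero. By analyticity, each nonzero PSD has support $[\rmin,\rmax]$. By Titchmarsh's theorem in the variable $x$, the convex hull of the support of $\D_{\eta_i}\psi_i(t_0,\cdot)$ is then
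\[
\big[\min(1,\eta_i)\,\rmin,\ \max(1,\eta_i)\,\rmax\big].
\]
Let $\eta_-$ and $\eta_+$ be the smallest and the largest shapes among the nonzero clusters, and recall that the shapes are distinct. If $\eta_+>1$, exactly one of these supports contains $\eta_+\rmax$. If $\eta_-<1$, exactly one contains $\eta_-\rmin$. Otherwise there is a single nonzero cluster, made of spheres. In every case $\sum_i\D_{\eta_i}\psi_i(t_0,\cdot)\neq0$, which contradicts Lemma~\ref{lem:spheres}.
\end{proof}

\end{document}
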